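# A Square-Root Law for Learning in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy plays are needed to bring the average Nash gap of an $n$-player potential game below $\epsilon$. Payoffs lie in $[0,1]$, and nothing is assumed about the range of the potential or the influence of one player on another. For a fixed number of actions, we give a momentum replicator play (MRP) algorithm that needs $O(\sqrt n\,\epsilon^{-4})$ plays, with each player seeing only her own action and reward. Its variance-reduced version (VR-MRP) needs $O(\sqrt n\,\epsilon^{-3})$ plays. We then prove that every learner needs $\tilde\Omega(\sqrt n\,\epsilon^{-3})$ plays, already with two actions, once $n$ and $1/\epsilon$ both exceed a fixed power of $\log(n/\epsilon)$. In this range the minimax sample complexity is therefore $\tilde\Theta(\sqrt n\,\epsilon^{-3})$. The factor $\sqrt n$ remains necessary when payoffs are observed exactly.

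## 1 Introduction

Potential games (Monderer & Shapley, 1996) model routing, resource sharing and cooperative multi-agent learning. In these applications the players are numerous and the payoffs must be learned from play, so a central issue is how the number of plays grows with the number $n$ of players.

Known sample bounds grow with the range $\Delta$ of the potential, which can be of order $n$ even in simple congestion games. For example, the coordinate ascent method of Song et al. (2022) uses $\tilde O(\Delta nA\epsilon^{-3})$ plays when each player has $A$ actions. With exact expected payoffs, Cen et al. (2022) and Alatur et al. (2024) reduced the explicit factor $n$ in the iteration count to $\sqrt n$. The latter paper leaves sampled payoffs to future work.

For a large population, a standard measure of error is the gain from deviating, averaged over the players. This is the NashConv of Lanctot et al. (2017) divided by $n$. It is small exactly when almost every player is almost best responding, the notion studied by Babichenko et al. (2016). In general games even this goal takes $2^{\Omega(n)}$ queries (Rubinstein, 2016). For potential games we know of no sublinear sample bound, and of no lower bound that excludes a complexity independent of $n$. This leaves the following question.

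> *How many noisy plays does it take to make the average Nash gap of an $n$-player potential game small?*

**Table 1.** Plays needed for a fixed number of actions and unrestricted $\Delta\le n$. The earlier results control the largest gap, which is a stronger criterion, and also cover Markov potential games.

| Algorithm | Reference | Gap | Plays | Independent |
|---|---|---|---|---|
| Policy gradient | Leonardos et al. (2022) | largest | $\mathrm{poly}(n)\,\epsilon^{-6}$ | yes |
| Policy gradient | Ding et al. (2022) | largest | $\mathrm{poly}(n)\,\epsilon^{-5}$ | yes |
| Variance-reduced gradient | Mao et al. (2022) | largest | $\mathrm{poly}(n)\,\tilde O(\epsilon^{-4.5})$ | yes |
| Nash-CA | Song et al. (2022) | largest | $\tilde O(n^2\epsilon^{-3})$ | no |
| MRP | Theorem 1 | average | $O(\sqrt n\,\epsilon^{-4})$ | yes |
| VR-MRP | Theorem 2 | average | $O(\sqrt n\,\epsilon^{-3})$ | no |
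| Any learner | Theorem 3 | average | $\tilde\Omega(\sqrt n\,\epsilon^{-3})$ | – |

We answer the question up to logarithmic factors, jointly in $n$ and $\epsilon$. Our contributions are the following.

a) We give MRP, an independent learning rule that reaches average gap $\epsilon$ in $O(A^3\sqrt n\,\epsilon^{-4})$ plays.

b) We give VR-MRP, which needs $O(A^{5/2}\sqrt n\,\epsilon^{-3})$ plays. The bound has no logarithmic factor and needs no assumption on importance weights.

c) We construct two-action potential games on which every learner needs $\tilde\Omega(\sqrt n\,\epsilon^{-3})$ noisy plays, or $\tilde\Omega(\sqrt n\,\epsilon^{-1})$ exact payoff queries.

## 2 Related Works

This section describes the closest results and the earlier ideas that our proofs use.

### 2.1 Learning and Query Complexity in Games

Besides the works in Table 1, Etesami (2026) studies decentralized Nash regret in Markov $\alpha$-potential games. Goldberg et al. (2016) obtain query bounds logarithmic in $n$ when each player has small influence on the others, an assumption we do not make. The $\sqrt n$ smoothness estimate in our Lemma 3 follows Cen et al. (2022) and Alatur et al. (2024). What is new is that sampling costs no further factor of $n$, and that $\sqrt n$ cannot be avoided.

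Babichenko & Rubinstein (2020) proved exponential lower bounds for highly accurate equilibria of potential games. As in their work, we exclude unwanted mixed equilibria by finding one coordinate that improves the potential throughout a neighborhood. Forcing a learner through a chain of noisy steps is the method of Arjevani et al. (2023). Our chain must also keep every payoff bounded while leaving nearly a constant fraction of the players dissatisfied. We achieve this with a tree of keys written at different scales.

### 2.2 Momentum and Variance Reduction

Recursive momentum is due to Cutkosky & Orabona (2019), and Huang et al. (2020) combined it with importance weights. Huang et al. (2022) analyzed plain and importance-weighted momentum under time-varying Bregman steps. Our Lemma 4 is a version of their Lyapunov argument. They measure errors in a fixed Euclidean norm and assume that the weights have bounded variance. We measure errors in a norm that moves with the strategies, and we control the weights by defensive sampling (Hesterberg, 1995; Paczolay et al., 2026). The use of a log-barrier to pass from stationarity to optimality follows Agarwal et al. (2021).

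## 3 Preliminaries

We first fix notation and the learning problem.

### 3.1 Notations

Write $[v]_0^b=\min\{\max\{v,0\},b\}$, applied entrywise to arrays. There are $n\ge2$ players, each with action set $[A]$. Smaller action sets can be padded with duplicates. A profile $x=(x_1,\dots,x_n)$ consists of distributions on $[A]$, and $a\sim x$ means that the actions are drawn independently. For $v,v'\in\mathbb R^{n\times A}$ put
$$\langle v,v'\rangle_x=\sum_{i,c}x_i(c)v_i(c)v'_i(c),\qquad \|v\|_x^2=\langle v,v\rangle_x,\qquad D(x',x)=\sum_{i,c}\frac{(x_i'(c)-x_i(c))^2}{x_i(c)}.$$
A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

### 3.2 Average Nash Gap

Player $i$ has an unknown payoff function $u_i:[A]^n\to[0,1]$. Define
$$Q_i^x(c)=\mathbb E_{a\sim x}\,u_i(c,a_{-i}),\qquad \mathrm{gap}_i(x)=\max_cQ^x_i(c)-\langle x_i,Q_i^x\rangle,\qquad \mathrm{Gap}(x)=\frac1n\sum_i\mathrm{gap}_i(x).$$
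In one *play*, the learner chooses a joint action $a$ and observes a random reward vector $r$ with $\mathbb E r_i=u_i(a)$. The goal is to output a profile $\hat x$ with $\mathbb E\,\mathrm{Gap}(\hat x)\le\epsilon$.

### 3.3 Payoff Estimators

Let $y$ be a profile with full support, and let the play $a\sim y$ return $r$. For every profile $x$,
$$\hat Q(x\mid y)_i(c)=\frac{r_i\,\mathbf 1\{a_i=c\}}{y_i(c)}\prod_{j\ne i}\frac{x_j(a_j)}{y_j(a_j)}\tag{1}$$
is an unbiased estimate of $Q^x_i(c)$. When $y=x$ the product equals one, so player $i$ can compute (1) alone.

## 4 Momentum Replicator Play

Both algorithms keep an estimate $q\in[0,1]^{n\times A}$ of $Q^x$. Given a barrier weight $\lambda$ and a step size $\eta$, they update
$$x_i^+(c)=x_i(c)\big(1+\eta\,d(x,q)_i(c)\big),\qquad d(x,q)_i(c)=q_i(c)-\langle x_i,q_i\rangle+\frac{\lambda}{x_i(c)}-\lambda A.\tag{2}$$
This is a replicator step with uniform mutation. For our step sizes it is also the Bregman step that maximizes $\langle q+\lambda/x,\,x'\rangle-\frac1{2\eta}D(x',x)$ over profiles $x'$.

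### 4.1 MRP Algorithm

In MRP each player keeps a moving average of her own payoff estimates. She never sees another player's action, reward or strategy.

**Algorithm 1 (MRP)**

1. **Input:** $K,\lambda,\eta,\beta$.
2. **Initialize:** $x^1$ uniform and $q^1=0$.
3. **For** $k=1,\dots,K$:
   - Compute $x^{k+1}$ from $(x^k,q^k)$ by (2), and play $a\sim x^{k+1}$.
   - Set $q^{k+1}=\big[(1-\beta)q^k+\beta\,\hat Q(x^{k+1}\mid x^{k+1})\big]_0^1$.
4. **Output:** one of $x^1,\dots,x^K$, drawn uniformly.

### 4.2 VR-MRP Algorithm

VR-MRP uses the joint action to correct for the movement of the other players. It samples from
$$y^k_i(c)=\Big(1-\frac1n\Big)x_i^k(c)+\frac1{nA}.$$
It also shortens the memory of any action whose probability has just grown, because the old estimate for that action rests on too few samples.

**Algorithm 2 (VR-MRP)**

1. **Input:** $K,\lambda,\eta,\beta$.
2. **Initialize:** $x^1$ uniform. Let $q^1$ be the mean of $\hat Q(x^1\mid x^1)$ over $\lceil1/\beta\rceil$ plays, clipped to $[0,1]$.
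3. **For** $k=1,\dots,K$:
   - Compute $x^{k+1}$ from $(x^k,q^k)$ by (2), and play $a\sim y^{k+1}$.
   - Entrywise, set $\theta=(1-\beta)\min\{1,\,y^k/y^{k+1}\}$ and
$$q^{k+1}=\Big[\hat Q(x^{k+1}\mid y^{k+1})+\theta\big(q^k-\hat Q(x^k\mid y^{k+1})\big)\Big]_0^1 .$$
4. **Output:** one of $x^1,\dots,x^K$, drawn uniformly.

Both estimates in step 3 come from the same play.

## 5 Convergence Analysis

This section states the upper bounds, which are proved in Appendix A. We make two assumptions.

**Assumption 1.** There is a function $\Phi$ with $u_i(c,a_{-i})-u_i(a)=\Phi(c,a_{-i})-\Phi(a)$ for all $i,c,a$.

**Assumption 2.** Given the past and the joint action $a$, the reward vector $r\in[0,1]^n$ has a law that depends only on $a$, and $\mathbb Er_i=u_i(a)$.

The rewards of different players may be correlated, as happens when they share a resource. Let $\Delta=\max\Phi-\min\Phi$. Changing one action at a time shows that $\Delta\le n$.

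### 5.1 Convergence Analysis of MRP Algorithm

**Theorem 1.** Let Assumptions 1 and 2 hold and $\epsilon\in(0,1]$. Run Algorithm 1 with $\lambda=\frac{\epsilon}{2A}$, $\beta=\frac{\epsilon^2}{4A^2}$ and $\eta=\frac{\beta}{12\sqrt n}$. Then $\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Gap}(x^k)\le\epsilon$ whenever
$$K\ge\frac{16A^3}{\epsilon^4}\Big(1+\frac{12\Delta}{\sqrt n}\Big).$$

**Remark 1.** Since $\Delta\le n$, independent learners need only $O(A^3\sqrt n\,\epsilon^{-4})$ plays. The parameters $\lambda,\beta,\eta$ do not depend on $\Delta$.

### 5.2 Convergence Analysis of VR-MRP Algorithm

**Theorem 2.** Let Assumptions 1 and 2 hold and $\epsilon\in(0,1]$. Run Algorithm 2 with $\lambda=\frac{\epsilon}{2A}$, $\beta=\frac{\epsilon^2}{96A^2}$ and $\eta=\sqrt{\frac{\beta}{160nA}}$. Then $\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Gap}(x^k)\le\epsilon$ whenever
$$K\ge\frac{500A^{5/2}\Delta}{\sqrt n\,\epsilon^3}+\frac{8A^2}{\epsilon^2}.$$

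**Remark 2.** Including initialization, the algorithm uses $K+\lceil96A^2/\epsilon^2\rceil$ plays. Hence $O(A^{5/2}\sqrt n\,\epsilon^{-3})$ plays suffice for every potential game. Each iteration takes $O(nA)$ arithmetic operations.

## 6 Lower Bound

The next theorem covers centralized, adaptive and randomized learners with unlimited computation. It is proved in Appendix B.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\in(0,1]$ and $L=\lceil\log_2(n/\epsilon)\rceil$, and suppose $\max\{\epsilon,1/n\}\le c_0L^{-5}$. Suppose a learner makes at most $K$ plays and achieves $\mathbb E\,\mathrm{Gap}(\hat x)\le\epsilon$ on every $n$-player two-action game satisfying Assumptions 1 and 2. Then
$$K\ge\frac{c_0\sqrt n}{\epsilon^3L^{16}}.$$
If every play returns the exact payoffs, then still $K\ge c_0\sqrt n/(\epsilon L^6)$.

**Remark 3.** For two actions, Theorems 2 and 3 match up to $O(L^{16})$. The rate can be read as follows. Independent randomization blurs the number of players taking an action by about $\sqrt n$. At slope $\epsilon$, one distinguishable move therefore gains about $\epsilon\sqrt n$ in potential. A potential of range $n$ has room for $\sqrt n/\epsilon$ such moves, and the direction of each takes $\epsilon^{-2}$ plays to learn.

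## 7 Conclusion

Making the average Nash gap of a potential game small takes $\tilde\Theta(\sqrt n\,\epsilon^{-3})$ plays, and a variance-reduced replicator rule attains this rate. The lower bound does not cover constant $\epsilon$ as $n\to\infty$, and its exponent $3$ uses noise shared among players. The best dependence on $A$ remains open, as does whether independent learners can attain $\sqrt n\,\epsilon^{-3}$.

## Appendix A: Proofs of the Upper Bounds

We begin with four lemmas shared by both algorithms. They use only $\lambda=\epsilon/(2A)$, $\eta\le1/(12\sqrt n)$ and $q^k\in[0,1]^{n\times A}$.

Within one iteration we drop the index $k$ and mark $k+1$ by $+$. Put
$$d=d(x,q),\qquad g=d(x,Q^x),\qquad e=q-Q^x,\qquad s=D(x^+,x)=\eta^2\|d\|_x^2.$$
Each $d_i$ and $g_i$ has mean zero under $x_i$. Since $d_i-g_i$ is $e_i$ minus its mean, $\|d-g\|_x\le\|e\|_x$. Extend $\Phi$ to profiles by expectation, and let
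$$\Psi(x)=\Phi(x)+\lambda\sum_{i,c}\ln x_i(c).$$

**Lemma 1.** Every iterate is a profile with entries at least $\lambda/2$. Moreover,
$$(1-2\eta)x\le x^+\le(1+3\eta)x\qquad\text{and}\qquad s\le1/64.$$
If $x'_j\in\{x_j,x_j^+\}$ for every $j$, then $|Q_i^{x'}(c)-Q_i^x(c)|\le\sqrt{s/2}$ for all $i,c$.

*Proof.* The uniform profile has entries at least $\lambda/2$. Suppose $x$ does too. Then the entries of $q+\lambda/x$ lie in $[0,3]$, and $\lambda A\le1/2$. Hence $-2\le d\le3$ and
$$x^+\ge(1-2\eta)x+\eta\lambda\ge\lambda/2.$$
Each $x_i^+$ sums to one because $d_i$ has mean zero. A variable in $[0,3]$ has variance at most $9/4$, so $s\le9n\eta^2/4\le1/64$.

KL divergence is additive over independent coordinates and is at most the chi-square divergence. Thus $\mathrm{KL}(x'_{-i}\|x_{-i})\le s$, and Pinsker's inequality gives the last claim. ∎

**Lemma 2.** $\mathrm{Gap}(x)\le\lambda A+\|g\|_x^2/(4\lambda n)$.

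*Proof.* Let $c$ be a best response of player $i$, and put $v=\mathrm{gap}_i(x)-\lambda A$. Then $g_i(c)=v+\lambda/x_i(c)$, so $x_i(c)g_i(c)^2\ge4\lambda v$. Sum over $i$. ∎

**Lemma 3.** $\Psi(x^+)-\Psi(x)\ge\frac\eta2\|g\|_x^2+\frac\eta4\|d\|_x^2-\frac\eta2\|e\|_x^2$.

*Proof.* Let $x^{(i)}=(x_1^+,\dots,x_i^+,x_{i+1},\dots,x_n)$. Assumption 1 and Lemma 1 give
$$\Phi(x^+)-\Phi(x)=\sum_i\big\langle Q_i^{x^{(i-1)}},x_i^+-x_i\big\rangle\ge\langle Q^x,x^+-x\rangle-\sqrt{s/2}\,\sum_i\|x_i^+-x_i\|_1 .$$
The last sum is at most $\sqrt{ns}$ by Cauchy–Schwarz.

For the barrier, use $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, together with $\lambda\le2x_i(c)$. This gives
$$\lambda\sum_{i,c}\ln\frac{x_i^+(c)}{x_i(c)}\ge\langle\lambda/x,\,x^+-x\rangle-2s.$$
The two linear terms add up to $\eta\langle g,d\rangle_x$, and $\sqrt{n/2}+2\le3\sqrt n$. Therefore
$$\Psi(x^+)-\Psi(x)\ge\frac\eta2\big(\|g\|_x^2+\|d\|_x^2-\|g-d\|_x^2\big)-3\sqrt n\,\eta^2\|d\|_x^2 .$$
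The claim follows from $3\sqrt n\,\eta\le1/4$ and $\|g-d\|_x\le\|e\|_x$. ∎

**Lemma 4.** Suppose that numbers $\mathcal E_k\ge\mathbb E\|e^k\|^2_{x^k}$ and $\nu\ge0$ satisfy, for all $k$,
$$\mathcal E_{k+1}\le\Big(1-\frac\beta2\Big)\mathcal E_k+\frac\beta4\,\mathbb E\|d^k\|_{x^k}^2+\nu nA\beta^2.\tag{3}$$
Then
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{Gap}(x^k)\le\frac\epsilon2+\frac A\epsilon\Big(\frac{\Delta}{n\eta K}+\frac{\mathcal E_1}{n\beta K}+\nu A\beta\Big).\tag{4}$$

*Proof.* Define the Lyapunov function $W_k=\mathbb E\Psi(x^k)-\frac\eta\beta\mathcal E_k$. By Lemma 3 and (3),
$$W_{k+1}-W_k\ge\frac\eta2\,\mathbb E\|g^k\|_{x^k}^2-\eta\nu nA\beta .$$
The barrier is largest at the uniform profile, so $W_{K+1}-W_1\le\Delta+\frac\eta\beta\mathcal E_1$. Summing over $k$ yields
$$\frac1K\sum_{k=1}^K\mathbb E\|g^k\|^2_{x^k}\le\frac{2\Delta}{\eta K}+\frac{2\mathcal E_1}{\beta K}+2\nu nA\beta .$$
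Now apply Lemma 2 with $\lambda=\epsilon/(2A)$. ∎

Below, $\mathbb E_k$ denotes expectation given everything before the play of iteration $k$. This history determines $x^+$. Clipping cannot increase an entry of the error, because $Q^{x^+}$ has entries in $[0,1]$.

### A.1 Convergence Analysis of MRP Algorithm

**Lemma 5.** In Algorithm 1,
$$\mathbb E_k\|e^+\|_{x^+}^2\le(1+3\eta)(1-\beta)\|e\|_x^2+\frac{ns}{2\beta}+nA\beta^2.$$

*Proof.* Fix an entry $(i,c)$ and suppress it. Before clipping, the new error is
$$(1-\beta)(e+\delta)+\beta\zeta,$$
where $\delta=Q^x-Q^{x^+}$, and $\zeta$ has conditional mean zero and variance at most $1/x^+$. By convexity,
$$(1-\beta)^2(e+\delta)^2\le\Big((1-\beta)|e|+\beta\frac{|\delta|}{\beta}\Big)^2\le(1-\beta)e^2+\frac{\delta^2}\beta .$$
Lemma 1 gives $\delta^2\le s/2$ and $x^+\le(1+3\eta)x$. Multiply by $x^+$ and sum over the entries. ∎

**Proof of Theorem 1.** Take $\mathcal E_k=\mathbb E\|e^k\|_{x^k}^2$, so that $\mathcal E_1\le n$. The choice of $\eta$ gives $3\eta\le\beta/2$ and $ns/(2\beta)=\beta\|d\|_x^2/288$. Thus Lemma 5 implies (3) with $\nu=1$. The right side of (4) is at most
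$$\frac\epsilon2+\frac{4A^3}{\epsilon^3K}\Big(\frac{12\Delta}{\sqrt n}+1\Big)+\frac\epsilon4\le\epsilon.\qquad∎$$

### A.2 Convergence Analysis of VR-MRP Algorithm

**Lemma 6.** In Algorithm 2,
$$\mathbb E_k\|e^+\|^2_{y^+}\le(1-\beta)\|e\|_y^2+12nA\beta^2+20nAs.$$

*Proof.* Fix an entry $(i,c)$. Write $\hat Q^+$ and $\hat Q$ for this entry of $\hat Q(x^+\mid y^+)$ and $\hat Q(x\mid y^+)$. Let $P$, $P^+$ and $\tilde P$ be the laws of $a_{-i}$ under $x$, $x^+$ and $y^+$. Then
$$P^+\le(1-1/n)^{-(n-1)}\tilde P\le3\tilde P.$$
Consequently,
$$\mathbb E_k(\hat Q^+)^2\le\frac1{y_i^+(c)}\sum_{a_{-i}}\frac{(P^+)^2}{\tilde P}\le\frac3{y_i^+(c)},\qquad \mathbb E_k(\hat Q^+-\hat Q)^2\le\frac3{y_i^+(c)}\sum_{a_{-i}}\frac{(P-P^+)^2}{P^+}.$$
The last sum equals $\prod_{j\ne i}\big(1+\chi^2(x_j\|x_j^+)\big)-1$, which is at most $\exp(D(x,x^+))-1$. By Lemma 1, $D(x,x^+)\le6s/5$ and $s\le1/64$. So the sum is at most $4s/3$.

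Now suppress the entry $(i,c)$. Before clipping, the new error is
$$\theta e+(1-\theta)\big(\hat Q^+-Q^{x^+}\big)+\theta\big(\hat Q^+-\hat Q-Q^{x^+}+Q^x\big).$$
The last two terms have conditional mean zero, and $y^+\theta^2\le(1-\beta)y$. Hence
$$y^+\,\mathbb E_k(e^+)^2\le(1-\beta)\,y\,e^2+6(1-\theta)^2+8s.\tag{5}$$

Next, $1-\theta\le\beta+|y^+-y|/y$. Since $y\ge(1-1/n)x$ and $y\ge1/(nA)$,
$$\frac{(y^+-y)^2}{y^2}\le nA\,\frac{(x^+-x)^2}{x}.$$
Therefore $\sum_{i,c}(1-\theta)^2\le2nA\beta^2+2nAs$. Summing (5) over the $nA$ entries proves the lemma. ∎

**Proof of Theorem 2.** Take $\mathcal E_k=2\,\mathbb E\|e^k\|_{y^k}^2$. This is at least $\mathbb E\|e^k\|^2_{x^k}$, because $x^k\le2y^k$. Since $40nA\eta^2=\beta/4$, Lemma 6 implies (3) with $\nu=24$.

Each entry of $e^1$ has mean square at most $A\beta$, and $y^1$ is uniform, so $\mathcal E_1\le2nA\beta$. Also $1/\eta\le124\sqrt n\,A^{3/2}/\epsilon$. The right side of (4) is thus at most
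$$\frac\epsilon2+\frac1K\Big(\frac{124A^{5/2}\Delta}{\sqrt n\,\epsilon^2}+\frac{2A^2}\epsilon\Big)+\frac\epsilon4\le\epsilon.\qquad∎$$

## Appendix B: Proof of the Lower Bound

We build a game containing a sequence of secret keys. We show that every profile with small average gap reveals the last key, and that a learner must discover the keys in order.

### B.1 The Hard Games

**Parameters.** Set
$$\kappa=8L,\quad J=\kappa L,\quad m=\lfloor n/J\rfloor,\quad\sigma=\sqrt{2mL},\quad R=\frac m{4\sigma},$$
$$\gamma=1280J\epsilon,\quad\alpha=2\kappa^2\gamma,\quad H=\Big\lfloor\log_2\frac R{10\alpha}\Big\rfloor,\quad T=2^H-1 .$$
Thus $\alpha=\Theta(\epsilon L^4)$ and $R=\Theta(\sqrt n\,L^{-3/2})$. For small enough $c_0$, the hypothesis of Theorem 3 gives
$$m\ge\frac n{2J},\qquad\sigma\ge2,\qquad\alpha L\le1,\qquad R\ge2\kappa,\qquad2\le H\le L.$$

Define
$$C_1=\alpha,\qquad C_{\ell+1}=(2+\alpha)C_\ell+5\alpha,\qquad M_\ell=1+C_\ell.$$
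Then $C_{\ell+1}+5\alpha\le(2+\alpha)(C_\ell+5\alpha)$. So $C_H\le6\alpha(2+\alpha)^{H-1}\le5\alpha2^H\le R/2$, and
$$C_H+\kappa\le R.\tag{6}$$

**A function on $\mathbb R^J$.** Write $z=(z^1,\dots,z^L)$ with blocks $z^\ell\in\mathbb R^\kappa$. Take a complete binary tree with $T$ nodes, whose levels run from $1$ at the bottom to $H$ at the root. Number the nodes $1,\dots,T$ so that each node comes after its left subtree and before its right subtree. Node $t$ has a key $\xi_t\in\{\pm1\}^\kappa$.

For a node $t$ at level $\ell$, put $w_{t,j}=\xi_{t,j}z^\ell_j$ and define
$$\rho_t=-\ln\sum_{j=1}^\kappa\exp(-w_{t,j}),\qquad p_t=\frac{[\rho_t-3]_0^{M_\ell}}{M_\ell},$$
$$b_t=\alpha\,[\rho_t-1]_0^{M_\ell+4},\qquad\varphi_t=2\gamma\sum_{j=1}^\kappa[w_{t,j}]_0^\kappa .$$
We call $p_t\in[0,1]$ the *gate*, $b_t$ the *bonus* and $\varphi_t\in[0,\alpha]$ the *hint*. The soft minimum $\rho_t$ is $1$-Lipschitz in the maximum norm, increases in each $w_{t,j}$, and satisfies
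$$\min_jw_{t,j}-\ln\kappa\le\rho_t\le\min_jw_{t,j}.\tag{7}$$

Let $t^-$ and $t^+$ be the left and right children of $t$. An absent child has level $0$, with $h=0$ and $\tau=1$. Define recursively
$$h_t=(1-p_t)\big(h_{t^-}+\tau_{t^-}\varphi_t\big)+p_t\big(C_\ell+h_{t^+}\big)+b_t,\qquad\tau_t=p_t\,\tau_{t^+}.\tag{8}$$
These functions depend only on blocks $1,\dots,\ell$. Finally, let
$$f(z)=h_{\rm root}(z)-\gamma\|z\|_1 .$$
Informally, finishing the left subtree of $t$ switches on its hint. The hint leads to the key, and the bonus then opens the gate to the right subtree.

**Lemma 7.** For a node $t$ at level $\ell$,
$$0\le h_{t^-}+\tau_{t^-}\varphi_t\le C_\ell\le C_\ell+h_{t^+}\le2C_\ell.\tag{9}$$
The function $f$ is $5$-Lipschitz in each coordinate. Both claims remain true if any gates, bonuses or hints are replaced by zero.

*Proof.* We show by induction that $0\le h_t\le C_{\ell+1}-\alpha$. This holds at level $0$. If it holds for the children, then (9) follows, and
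$$0\le h_t\le2C_\ell-\alpha+\alpha(C_\ell+5)=C_{\ell+1}-\alpha.$$

Each $\tau_t$ is a product of gates from distinct levels, so it is $1$-Lipschitz in each coordinate. In a coordinate of block $\ell$, (8) and (9) bound the Lipschitz constant of $h_t$ by
$$2C_\ell/M_\ell+2\gamma+\alpha\le2+2\alpha.$$
In a coordinate of a lower block, the constant exceeds the larger constant of the two children by at most $\alpha$. Hence the constant of $f$ is at most $2+\alpha(H+1)+\gamma\le5$.

This argument used only the ranges and Lipschitz bounds of $p_t,b_t,\varphi_t$, which the zero function also satisfies. ∎

**The game.** Actions are $0$ and $1$. Form one group of $m$ players for each of the $J$ coordinates. The remaining players always receive $1/2$. Let the coordinate of $z(a)$ for a group be $(S-m/2)/\sigma$, where $S$ is the number of its members who play $1$. Define
$$\Phi(a)=\frac\sigma{20}f(z(a)),\qquad u_i(a)=\frac12+\Phi(a)-\Phi(0,a_{-i}).\tag{10}$$
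This is a potential game, and $u_i\in[1/4,3/4]$ by Lemma 7.

A player who chooses $0$ receives $1/2$. The members of a group who choose $1$ all have the same mean payoff, and they receive one common Bernoulli reward with that mean. These Bernoulli variables are independent across groups and plays, so Assumption 2 holds.

### B.2 A Small Gap Reveals the Last Key

Fix $\bar z\in\mathbb R^J$ and let $B=\bar z+[-1,1]^J$. We say that $F$ *rises along* $v$ if $F(z+\delta v)-F(z)\ge\gamma\delta$ whenever $\delta\ge0$ and both points lie in $B$.

**Lemma 8.** Either $\tau_{\rm root}=1$ on $B$, or $f$ rises along a signed coordinate vector $v$ with $\langle v,\bar z\rangle\le R$.

*Proof.* We prove by induction that each node $t$, at level $\ell$, satisfies one of the following.

- (i) $\tau_t=1$ on $B$.
- (ii) There is a signed coordinate vector $v$ in blocks $1,\dots,\ell$, with $\langle v,\bar z\rangle\le R$, such that $h_t-\gamma\|z\|_1$ rises along $v$ and $\tau_t$ is nondecreasing along $v$ on $B$.

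An absent node satisfies (i). For a node $t$, put $\bar\rho=\rho_t(\bar z)$ and let $j$ minimize $w_{t,j}(\bar z)$. Let $v_t$ be the signed coordinate vector that increases $w_{t,j}$. If $\bar\rho<M_\ell+4$, then (6), (7) and $\kappa\ge8$ give
$$\langle v_t,\bar z\rangle=w_{t,j}(\bar z)\le C_\ell+5+\ln\kappa\le R.$$

*Case 1: $\bar\rho\ge M_\ell+4$.* Here $p_t=1$ on $B$. So $h_t=C_\ell+h_{t^+}+b_t$ and $\tau_t=\tau_{t^+}$. Since $b_t$ does not depend on lower blocks, $t$ inherits (i) or (ii) from $t^+$.

*Case 2: $2\le\bar\rho<M_\ell+4$.* On $B$ we have $b_t=\alpha(\rho_t-1)$, and $w_{t,j}\le w_{t,j'}+2$ for all $j'$. Hence $\partial\rho_t/\partial w_{t,j}\ge\exp(-2)/\kappa$. The slope of $b_t$ along $v_t$ is therefore at least $2\kappa\gamma\exp(-2)\ge2\gamma$.

Both $p_t$ and $\varphi_t$ are nondecreasing along $v_t$. By (8) and (9), so are $h_t-b_t$ and $\tau_t$. The term $-\gamma\|z\|_1$ has slope at least $-\gamma$. Thus (ii) holds with $v_t$.

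*Case 3: $\bar\rho<2$.* On $B$ we have $p_t=\tau_t=0$ and
$$h_t=h_{t^-}+\tau_{t^-}\varphi_t+b_t.$$
If $t^-$ satisfies (ii), the same vector works for $t$. Indeed, $\varphi_t\ge0$, and neither $\varphi_t$ nor $b_t$ depends on lower blocks.

Otherwise $\tau_{t^-}=1$ on $B$. By (7), $w_{t,j}\le3+\ln\kappa\le\kappa$ on $B$, so
$$2\gamma[w_{t,j}]_0^\kappa-\gamma|w_{t,j}|=\gamma\,w_{t,j}.$$
Since $b_t$ is nondecreasing along $v_t$, (ii) holds with $v_t$. ∎

**Lemma 9.** Let $x$ be a profile and $\bar z=\mathbb E_{a\sim x}z(a)$. If $\mathrm{Gap}(x)<4\epsilon$, then $\operatorname{sign}(\bar z^1)=\xi_T$.

*Proof.* Node $T$ has level $1$, and $p_T$ is a factor of $\tau_{\rm root}$. So if $\tau_{\rm root}(\bar z)=1$, then $\rho_T(\bar z)>0$, and (7) gives the conclusion.

Otherwise take $v$ from Lemma 8. In the group of $v$, call an action *favored* if switching to it moves $z$ along $v$. By Hoeffding's inequality,
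$$\Pr\big(\|z(a)-\bar z\|_\infty>1/2\big)\le2J\exp\Big(-\frac{\sigma^2}{2m}\Big)=2J\exp(-L)\le\frac\gamma{20}.$$
Outside this event, both $z(0,a_{-i})$ and $z(1,a_{-i})$ lie in $B$, because $\sigma\ge2$. For each member $i$ of the group, the favored action then pays at least $\gamma/20$ more than the other. On the event it pays at most $1/4$ less. Its expected advantage is therefore at least $\gamma/40$.

The expected number of members who play the unfavored action is $m/2-\sigma\langle v,\bar z\rangle\ge m/4$. Consequently,
$$\mathrm{Gap}(x)\ge\frac1n\cdot\frac m4\cdot\frac\gamma{40}\ge\frac\gamma{320J}=4\epsilon,$$
a contradiction. ∎

### B.3 The Keys Must Be Found in Order

A joint action $a$ *hits* node $t$ if $w_{t,j}(z(a))>0$ for every $j$. If $\xi_t$ is uniform and independent of $a$, this has probability at most $2^{-\kappa}$.

For $0\le k<T$, obtain $f_k$ from $f$ by setting $p_t=b_t=0$ for $t>k$ and $\varphi_t=0$ for $t>k+1$. Obtain $f_k^\circ$ by also setting $\varphi_{k+1}=0$. Let $G_k$ and $G_k^\circ$ be the games built from these functions as in (10), with the same reward scheme. The game $G_k$ depends only on $\xi_1,\dots,\xi_{k+1}$, and $G_k^\circ$ only on $\xi_1,\dots,\xi_k$.

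**Lemma 10.** If $a$ hits no node $t>k$, its rewards have the same law in $G_k$ as in the true game. For every $a$, the KL divergence between its reward laws in $G_k$ and $G_k^\circ$ is at most $J\alpha^2/18$.

*Proof.* Unrolling (8) shows that $f$ is affine in the hints, and that the coefficient of $\varphi_t$ is
$$\pi_t=\tau_{t^-}(1-p_t)\prod_{\text{ancestors }t'<t}p_{t'}\prod_{\text{ancestors }t'>t}(1-p_{t'}).$$
For $t\ge2$, this product contains $p_{t-1}$. Indeed, if $t$ has level $1$, then $t-1$ is an ancestor of $t$. Otherwise $t-1$ is the last node of the left subtree of $t$, and its gate is a factor of $\tau_{t^-}$.

Suppose $a$ hits no node $t>k$. The payoffs at $a$ involve $f$ only at points within maximum-norm distance $1/\sigma$ of $z(a)$. At such points $\rho_t\le1$, and hence $p_t=b_t=0$, for all $t>k$. It follows that $\pi_t=0$ for $t>k+1$. So $f=f_k$ at these points, which proves the first claim.

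Next, $f_k-f_k^\circ=\pi_{k+1}\varphi_{k+1}$, where $\pi_{k+1}$ is formed from the truncated gates. This coefficient has one factor per level, so it is $1$-Lipschitz in each coordinate. The difference therefore has Lipschitz constant at most $\alpha+2\gamma\le2\alpha$ in each coordinate.

By (10), the Bernoulli means in the two games differ by at most $\alpha/10$, and they lie in $[1/4,3/4]$. Using $\mathrm{KL}(\mu\|\mu')\le(\mu-\mu')^2/(\mu'(1-\mu'))$, the total divergence is at most $J\cdot\frac{16}3(\alpha/10)^2\le J\alpha^2/18$. ∎

**Proof of Theorem 3.** Draw the keys independently and uniformly. Put
$$N=1+\Big\lfloor\frac1{8J\alpha^2}\Big\rfloor,$$
and note that $N\le4^L$ and $T\le2^L$. Suppose $K\le N(T-1)/2$. We may assume that the learner fixes its output after exactly $K$ answers and keeps proposing arbitrary plays afterwards.

*A simulated run.* Run the learner through stages $k=0,\dots,T-2$. In stage $k$, inspect its next proposed play. If that play hits node $k+1$, end the stage and leave the play pending. Otherwise answer it using $G_k$. Also end the stage once it has given $N$ answers.

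By induction, everything up to the end of stage $k$ is a function of $\xi_1,\dots,\xi_{k+1}$, the learner's random seed and the reward noise. In particular, the whole simulated run is independent of $\xi_T$.

*Most stages are long.* Call a stage *short* if it gives fewer than $N$ answers. From the start of stage $k$, consider the next $N$ proposals when all answers come from $G_k$. The stage is short exactly when one of these proposals hits node $k+1$.

If the answers came from $G_k^\circ$ instead, the proposals would be independent of $\xi_{k+1}$. A hit would then have probability at most $N2^{-\kappa}\le1/16$. The $N$ proposals depend on only $N-1$ new answers. By Lemma 10, the chain rule and Pinsker's inequality, the two joint laws of keys and proposals differ in total variation by at most
$$\sqrt{(N-1)J\alpha^2/36}\le1/16 .$$
So each stage is short with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ at most half of the stages are short. In that case the simulation answers at least $K$ plays.

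*The simulation is faithful.* A play answered in stage $k$ does not hit node $k+1$, and it is independent of $\xi_t$ for all $t\ge k+2$. At most $NT$ plays are answered. Hence, except with probability $NT^22^{-\kappa}\le1/16$, no play answered in any stage $k$ hits a node $t>k$.

Couple the simulated and true runs by using the same seed, and the same uniform variables to generate the Bernoulli rewards. Outside the exceptional event, Lemma 10 shows that the two runs agree on all answered plays.

*Conclusion.* An output of the simulated run is independent of $\xi_T$. It therefore satisfies $\operatorname{sign}(\bar z^1)=\xi_T$ with probability at most $2^{-\kappa}\le1/16$. By Lemma 9, in the true run,
$$\Pr\big(\mathrm{Gap}(\hat x)<4\epsilon\big)\le\frac14+\frac1{16}+\frac1{16}<\frac12 .$$
Thus $\mathbb E\,\mathrm{Gap}(\hat x)>2\epsilon$ for some choice of keys, which contradicts the learner's guarantee. Since $T-1\ge2^{H-1}\ge R/(40\alpha)$, we obtain
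$$K>\frac{N(T-1)}2\ge\frac R{640J\alpha^3}=\Omega\Big(\frac{\sqrt n}{\epsilon^3L^{31/2}}\Big).$$

For exact payoffs, repeat the argument with $N=1$. The first proposal of stage $k$ is independent of $\xi_{k+1}$, so the stage is short with probability at most $2^{-\kappa}$, and no divergence bound is needed. This gives
$$K>\frac{T-1}2\ge\frac R{80\alpha}=\Omega\Big(\frac{\sqrt n}{\epsilon L^{11/2}}\Big).$$
Decreasing $c_0$ if necessary completes the proof. ∎
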